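\documentclass[9pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{defin}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{as}{Assumption}
\def\Ki{\mathcal{K}_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\S{\mathcal{S}}
\def\U{\mathcal{U}}
\def\F{\mathcal{F}}
\def\mer{\hfill $\circ$}
\def\eps{\varepsilon}

\title{Converse Lyapunov Theorems for Integral ISS of Switched and Time-varying Systems,\\ and the Memory They Require}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under constrained switching, an integral input-to-state stable (iISS) system may have no Lyapunov function of time and state. We determine what else the function must depend on. Under uniform local boundedness and Lipschitz conditions, a time-varying switched system is iISS over an arbitrary set of switching signals if and only if it has a Lyapunov function that is smooth in the state and depends on the signal only through its past. For finitely many time-invariant modes, we characterize when iISS over one set of signals implies iISS over another, both for all nonlinear systems that are Lipschitz away from the origin and for all linear systems. For these two classes, this yields necessary and sufficient conditions for a given summary of the signal to support a converse Lyapunov theorem. As an application, we count the causal real variables, continuous in the switching times, that such a summary needs. A limit of $K$ switchings per time window needs exactly $K$. Under persistent excitation, there is a smooth system in $\R^4$ for which no finite number is enough.
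\end{abstract}

\section{Introduction}

Integral input-to-state stability (iISS) \cite{sontag98} bounds the state by a decaying function of the initial state plus a function of the input energy. Much of its usefulness comes from its Lyapunov characterization. A time-invariant system is iISS if and only if it has a smooth iISS-Lyapunov function \cite{asw}, and the same is true under arbitrary switching \cite{mg01}.

For a switched system, iISS is usually required to be uniform over a prescribed set $\S$ of switching signals, and most sets of interest are not closed under concatenation. Haimovich and Mancilla-Aguilar \cite{hm} characterized iISS in this setting by two properties of the trajectories (see \cite{mrh} for infinite dimensions). They also exhibited an iISS system with no storage function $V(t,x)$, and noted that a converse theorem for iISS was missing even for time-varying systems without switching. They suggested that a Lyapunov characterization might be impossible once closure under concatenation is lost.

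Converse theorems do exist for particular constraints. These include dwell times \cite{wirth,dr}, average dwell times \cite{drt}, and constraints generated by hybrid systems \cite{ctg,nkg}. In discrete time, \cite{drj} gives converse theorems for stability over sofic shifts, and \cite{japr} identifies the graphs of Lyapunov inequalities that imply stability under arbitrary switching. In these works the Lyapunov function may use some information about the signal, such as the active mode, a timer, a node of a graph or the sequence itself. We call such information a \emph{memory}, and ask which memories support a converse theorem for a given set $\S$.

Our first contribution is a converse theorem for every $\S$ and every memory $z$. It holds for time-varying subsystems under uniform local boundedness and Lipschitz conditions. Let $\S^z$ consist of the signals obtained by passing from one admissible signal to another at instants where their memories agree. A Lyapunov function with memory $z$ exists exactly when the system is iISS over $\S^z$. It can be chosen smooth in the state, and any iISS gain that dominates the growth of the dynamics in the input can be its supply function. When the memory is the past of the signal, $\S^z=\S$. Hence iISS has a causal Lyapunov characterization for every $\S$.

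The main contribution is to decide when the passage from $\S$ to $\S^z$ is harmless. For finitely many time-invariant modes, we solve this problem for two arbitrary sets $\S$ and $\S'$. Uniform iISS passes from $\S$ to $\S'$ for all nonlinear systems (Lipschitz away from the origin) if and only if every limit of translates of signals in $\S'$ consists of finitely many pieces of such limits for $\S$. It passes for all linear systems if and only if the signals in $\S'$ deviate from $\S$ with uniformly zero density. Taking $\S'=\S^z$ answers the question above for both classes. In particular, it tells for which $\S$ the dissipativity conditions of \cite{hm} are necessary in these classes.

A third contribution concerns the size of the memory, measured by its number of causal real variables that are continuous in the switching times. We find this number for a bound on the switchings per time window, and show that it is infinite for persistently exciting signals.

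Several of our tools have precedents. The Lyapunov function is a smoothed version of Willems' required supply \cite{willems}, and the link between robustness and smoothness is classical \cite{lsw,tp}. Weak limits of translated switching signals are used in \cite{mg17}. Stability under particular pairs of sets is compared in \cite{mgsw,jn,drt}, but we know of no earlier criterion for arbitrary pairs. Our nonlinear construction excludes recurrence through a monotone coordinate, in the spirit of Wilson's plug \cite{wilson}. The linear one encodes an automaton in nonnegative dynamics, as is done in discrete time in \cite{japr}. Bounding the size of a continuous encoding by the Borsuk--Ulam theorem is an idea from approximation theory \cite{dhm}.

Section~\ref{sec:prel} contains the definitions. The converse theorems are proved in Section~\ref{sec:lyap}, and the memories that support them are characterized in Section~\ref{sec:comp}. Section~\ref{sec:ex} treats specific constraints and Section~\ref{sec:concl} concludes. All lemmas are proved in the Appendix.

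\textbf{Notation.} $|\cdot|$ is the Euclidean norm and $B_R$ is the closed ball of radius $R$ about the origin. $\U_m$ is the set of measurable, locally essentially bounded functions $\R_{\ge0}\to\R^m$. The classes $\Ki$ and $\KL$ have their usual meaning. Gradients are taken with respect to (w.r.t.) the state.

\section{Preliminaries}
\label{sec:prel}

\subsection{Switched systems and uniform iISS}

We study the system
\begin{align}\label{eq:sys}
\dot x=f(t,x,u,\sigma),
\end{align}
with $x(t)\in\R^n$ and $u\in\U_m$. The switching signal $\sigma:\R_{\ge0}\to\Gamma$ is right continuous and piecewise constant, with finitely many switchings in bounded intervals. The set $\Gamma$ of modes is arbitrary. The function $f(t,\xi,\mu,i)$ is measurable in $t$, continuous in $(\xi,\mu)$, and zero at $(\xi,\mu)=(0,0)$. The following assumption is in force throughout.

\begin{as}\label{as}
There is $\gamma\in\Ki$ such that, for all $t$, $\mu$ and $i$:
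\begin{enumerate}[C1)]
\item $|f(t,\xi,\mu,i)|\le N(|\xi|)(1+\gamma(|\mu|))$ for all $\xi$, with a fixed nondecreasing function $N$;
\item if $X\subset\R^n\setminus\{0\}$ is compact and $\xi,\xi'\in X$, then
$$|f(t,\xi,\mu,i)-f(t,\xi',\mu,i)|\le L_X(1+\gamma(|\mu|))|\xi-\xi'|,$$
where $L_X$ depends only on $X$.\mer
\end{enumerate}
\end{as}

\begin{remark}
Such a $\gamma$ exists whenever $f$ is locally Lipschitz in $(\xi,\mu)$, uniformly in $t$ and $i$. Condition C1) is that of \cite{hm}. Unlike the Lipschitz condition there, C2) also concerns nonzero inputs, and it asks nothing at the origin.\mer
\end{remark}

The symbols $\S$ and $\S'$ denote nonempty sets of switching signals. A \emph{trajectory for $\S$} is a triple $(x,u,\sigma)$ with $u\in\U_m$, $\sigma\in\S$, and $x$ a solution of (\ref{eq:sys}) on an interval $[a,b]$, $0\le a\le b$. Given $\chi\in\Ki$, its \emph{energy} is $E=\int_a^b\chi(|u|)\,dt$.

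\begin{defin}
System (\ref{eq:sys}) is iISS w.r.t.\ $\S$ with gain $\chi\in\Ki$ if there are $\beta\in\KL$ and $\rho\in\Ki$ such that every trajectory for $\S$ satisfies
\begin{align}\label{eq:iiss}
|x(b)|\le\beta(|x(a)|,b-a)+\rho(E).
\end{align}
It is uniformly globally stable (UGS) w.r.t.\ $\S$ if there is $\phi\in\Ki$ such that $|x(b)|\le\phi(|x(a)|)$ for every trajectory for $\S$ with $u=0$.
\end{defin}

Estimate (\ref{eq:iiss}) implies forward completeness and UGS, and it persists if $\chi$ is enlarged. For an input-free system it is global uniform asymptotic stability. We will verify it through the following variant of \cite[Lemma~2]{hm}.

\begin{lema}\label{lem:P}
System (\ref{eq:sys}) is iISS w.r.t.\ $\S$ with gain $\chi$ if its trajectories for $\S$ have these properties.
\begin{enumerate}[P1)]
\item For each $r>0$, $|x(b)|$ is uniformly bounded when $|x(a)|+E\le r$.
\item For each $\eps>0$ there is $\delta>0$ such that $|x(a)|+E\le\delta$ implies $|x(b)|\le\eps$.
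\item For $0<\eps<R$, the duration $b-a$ is uniformly bounded when $E\le R$ and $\eps\le|x|\le R$ on $[a,b]$.
\end{enumerate}
\end{lema}

\subsection{Memories and Lyapunov functions}

A \emph{memory} for $\S$ is any map $z$ that assigns a value $z_\sigma(t)$ to each $\sigma\in\S$ and $t\ge0$. Its range is denoted by $Z$. When $f$ depends on $t$, we require that $z_\sigma(t)=z_{\sigma'}(t')$ imply $t=t'$.

\begin{defin}\label{def:V}
A function $V:Z\times\R^n\to\R_{\ge0}$ is a \emph{$z$-Lyapunov function} with supply $\chi\in\Ki$ if there are $\phi_1,\phi_2\in\Ki$ and a continuous positive definite function $\omega$ such that $\phi_1(|\xi|)\le V(\zeta,\xi)\le\phi_2(|\xi|)$ on $Z\times\R^n$, and every trajectory for $\S$ satisfies
\begin{multline}\label{eq:diss}
V(z_\sigma(b),x(b))-V(z_\sigma(a),x(a))\\
\le\int_a^b\big[\chi(|u|)-\omega(|x|)\big]dt.
\end{multline}
If this holds with $\omega=0$ instead, $V$ is a \emph{$z$-storage function}.
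\end{defin}

No regularity is required of $V$. For $z_\sigma(t)=t$, having a $z$-storage function is the zero-output dissipativity (0-OD) of \cite{hm}.

A \emph{chain} is a finite list $(\sigma_j,[a_j,b_j])$, $j=1,\dots,l$, with $\sigma_j\in\S$, $0\le a_j\le b_j$, $a_1=0$ and
$$z_{\sigma_j}(b_j)=z_{\sigma_{j+1}}(a_{j+1})\quad\text{for } j<l.$$
Its \emph{duration} is $\sum_j(b_j-a_j)$ and its \emph{final value} is $z_{\sigma_l}(b_l)$. Its \emph{splice} is the switching signal that plays the pieces $\sigma_j|_{[a_j,b_j)}$, $j<l$, in order, followed by $\sigma_l|_{[a_l,\infty)}$. The set of all splices is $\S^z\supset\S$. If $f$ depends on $t$, then $b_j=a_{j+1}$, so no piece is translated in time.

For $z_\sigma(t)=t$, the set $\S^z$ is the set $\S^\sharp$ of finite concatenations used in \cite{hm}. For the \emph{past memory} $z_\sigma(t)=(t,\sigma|_{[0,t)})$, the splice of a chain is $\sigma_l$, and therefore $\S^z=\S$.

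\subsection{Limit signals}
\label{sec:lim}

Suppose that $\Gamma=\{1,\dots,p\}$ with $p\ge2$. Identify the modes with the $p-1$ coordinate vectors and the origin of $\R^{p-1}$. A \emph{relaxed signal} is a measurable map from an interval to the convex hull of these points. The relaxed signals on an interval form a compact metrizable space under weak-$*$ convergence, which amounts to locally uniform convergence of primitives. Convergence of signals is always meant in this sense. Define
$$d_\S(\lambda;[a,b])=\inf_{\substack{\sigma\in\S\\ t_0\ge0}}\ \max_{0\le\tau\le b-a}\Big|\int_0^\tau\!\big[\lambda(a+s)-\sigma(t_0+s)\big]ds\Big|.$$
This quantity is $1$-Lipschitz in the primitive of $\lambda$ that vanishes at $a$. Hence it is continuous in $\lambda$, and $s\mapsto d_\S(\lambda;[s,s+T])$ is $2$-Lipschitz. We call $\lambda$ a \emph{limit signal of $\S$} on an interval $I$ if $d_\S(\lambda;[a,b])=0$ for all $[a,b]\subset I$.

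\section{Lyapunov Characterization of iISS}
\label{sec:lyap}

In this section $\Gamma$ and $\S$ are arbitrary, and $f$ may depend on $t$.

\begin{teo}\label{thm:conv}
Let Assumption~\ref{as} hold, let $z$ be a memory for $\S$, and let $\chi\in\Ki$ satisfy $\chi\ge\gamma$. The following are equivalent.
\begin{enumerate}[a)]
\item System (\ref{eq:sys}) is iISS w.r.t.\ $\S^z$ with gain $\chi$.
\item It has a $z$-Lyapunov function with supply $\chi$.
\item It has a $z$-Lyapunov function with supply $\chi$ that is $C^\infty$ in $\xi$, with each derivative bounded on bounded sets uniformly in $\zeta$.
\end{enumerate}
\end{teo}

For the past memory, the function can also be made regular in time.

\begin{teo}\label{thm:causal}
Let Assumption~\ref{as} hold. System (\ref{eq:sys}) is iISS w.r.t.\ $\S$ if and only if there are $\phi_1,\phi_2,\chi\in\Ki$, a continuous positive definite $\omega$, and functions $V_\sigma(t,\xi)$, $\sigma\in\S$, such that:
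\begin{enumerate}[i)]
\item $V_\sigma(t,\cdot)$ is $C^\infty$, is determined by $t$ and $\sigma|_{[0,t)}$, and satisfies $\phi_1(|\xi|)\le V_\sigma(t,\xi)\le\phi_2(|\xi|)$;
\item $V_\sigma$ and $\nabla V_\sigma$ are Lipschitz on each set $\R_{\ge0}\times B_R$, uniformly in $\sigma$;
\item for each $\sigma\in\S$, almost all $t$ and all $(\xi,\mu)$,
\begin{align}\label{eq:pde}
\partial_tV_\sigma+\nabla V_\sigma\cdot f(t,\xi,\mu,\sigma(t))\le\chi(|\mu|)-\omega(|\xi|).
\end{align}
\end{enumerate}
Any iISS gain $\chi\ge\gamma$ with $\gamma(s)/\chi(s)\to0$ as $s\to\infty$ can be used.
\end{teo}

\begin{remark}
Take a single signal and $z_\sigma(t)=t$. Theorem~\ref{thm:conv} then shows that, under Assumption~\ref{as}, the sufficient conditions in \cite[Theorem~2]{hm} are necessary for time-varying systems without switching. For a single time-invariant mode and a constant memory, it shows that each iISS gain $\chi\ge\gamma$ is the supply of a smooth iISS-Lyapunov function. This reverses the passage from supplies to gains in \cite{jrt,hm}.\mer
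\end{remark}

Both proofs rest on an estimate for curves that need not solve (\ref{eq:sys}). A \emph{path for $\S$} is defined like a trajectory, except that $x$ is any absolutely continuous function on $[a,b]$. Its \emph{defect} is $w=\dot x-f(t,x,u,\sigma)$. Given a weight $k$, its \emph{cost} is
$$J=\int_a^b\big[\chi(|u|)+k(|x|)|w|\big]dt.$$

\begin{lema}\label{lem:robust}
Let (\ref{eq:sys}) be iISS w.r.t.\ $\S$ with gain $\chi\ge\gamma$. There are a continuous nondecreasing $k:\R_{\ge0}\to[1,\infty)$, a function $\alpha\in\Ki$, and a continuous positive definite $\omega_0\le1$ such that every path for $\S$ satisfies
\begin{align}\label{eq:robust}
\alpha\big(\max_{[a,b]}|x|\big)+\int_a^b\omega_0(|x|)\,dt\le\tfrac12\big(|x(a)|+J\big).
\end{align}
\end{lema}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Clearly c) implies b). Assume b), and add (\ref{eq:diss}) over the pieces of a splice. The intermediate terms cancel because the memories agree. Thus every trajectory for $\S^z$ satisfies
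\begin{align}\label{eq:star}
\phi_1(|x(b)|)+\int_a^b\omega(|x|)\,dt\le\phi_2(|x(a)|)+E.
\end{align}
This gives P1)--P3), and hence a). We now assume a) and prove c).

\emph{Step 1: a Lipschitz function.} Apply Lemma~\ref{lem:robust} to $\S^z$. A \emph{competitor} for $(\zeta,\xi)$ consists of a chain with final value $\zeta$ and a path $(x,u,\sigma)$ on some $[a,b]$, where $\sigma$ is the splice of the chain, $b$ is its duration and $x(b)=\xi$. Its \emph{value} is
$$|x(a)|+J-\int_a^b\omega_0(|x|)\,dt.$$
By (\ref{eq:robust}), the value is at least $\alpha(\max|x|)$. Let $W(\zeta,\xi)$ be the infimum of the values. Since $a=b$ is allowed,
$$\alpha(|\xi|)\le W(\zeta,\xi)\le|\xi|.$$
A path for $\S$ on $[a,b]$ can be appended to any competitor for $(z_\sigma(a),x(a))$. Therefore
\begin{multline}\label{eq:dp}
W(z_\sigma(b),x(b))-W(z_\sigma(a),x(a))\\ \le J-\int_a^b\omega_0(|x|)\,dt.
\end{multline}
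Also, every absolutely continuous curve $c:[0,1]\to\R^n$ satisfies
\begin{align}\label{eq:curve}
W(\zeta,c(1))\le W(\zeta,c(0))+\int_0^1k(|c|)|\dot c|\,ds.
\end{align}
To see this, take a competitor for $(\zeta,c(0))$. If $a=b$, its value is $|c(0)|$, and we use $W(\zeta,c(1))\le|c(1)|$ and $k\ge1$. If $a<b$, modify it on $[b-h,b]$: set $u=0$, and run through $x|_{[b-h,b]}$ and then through $c$, in total time $h$. By C1), the value increases by at most $\int k(|c|)|\dot c|+o(1)$ as $h\to0$. This proves (\ref{eq:curve}). In particular, $W(\zeta,\cdot)$ is $k(R)$-Lipschitz on $B_R$.

\emph{Step 2: smoothing away from the origin.} Put $\omega_1(r)=\frac12\min_{[r/2,2r]}\omega_0$. Let $L(r)$ be a constant in C2) for the shell $r/2\le|\xi|\le2r$, chosen locally bounded in $r>0$. Take $d\in C^\infty(\R^n)$ such that, for $\xi\ne0$, we have $0<d(\xi)\le|\xi|/2$ and
$$k(2|\xi|)\big[L(|\xi|)d(\xi)+N(|\xi|)|\nabla d(\xi)|\big]\le\min\{1,\omega_1(|\xi|)\}.$$
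A sum of bump functions on dyadic shells, with small enough coefficients, has these properties. Both $d$ and $\nabla d$ vanish at $0$. Let $\psi$ be a smooth probability density supported in $B_1$, and set
$$U(\zeta,\xi)=\int W(\zeta,\xi+d(\xi)y)\,\psi(y)\,dy.$$
Then $\alpha(|\xi|/2)\le U\le2|\xi|$. For $\xi\ne0$,
\begin{align}\label{eq:kernel}
U(\zeta,\xi)=d(\xi)^{-n}\int W(\zeta,\xi')\,\psi\Big(\frac{\xi'-\xi}{d(\xi)}\Big)d\xi'.
\end{align}
So $U$ is smooth in $\xi\neq0$, with derivatives bounded on compact subsets of $\R^n\setminus\{0\}$ uniformly in $\zeta$.

Given a trajectory for $\S$ and $|y|\le1$, the path $x_y=x+d(x)y$ has defect
$$w_y=f(t,x,u,\sigma)-f(t,x_y,u,\sigma)+(\nabla d(x)\cdot\dot x)\,y.$$
The choice of $d$ gives $k(|x_y|)|w_y|\le\omega_1(|x|)+\chi(|u|)$. Moreover, $\omega_0(|x_y|)\ge2\omega_1(|x|)$. Apply (\ref{eq:dp}) to $x_y$ and average over $y$. With $v(t)=U(z_\sigma(t),x(t))$ and $g=2\chi(|u|)-\omega_1(|x|)$, we obtain
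\begin{align}\label{eq:v}
v(t)-v(s)\le\int_s^tg\,d\tau,\qquad a\le s\le t\le b.
\end{align}

\emph{Step 3: the origin.} Let $\theta:\R_{\ge0}\to[0,1]$ be smooth, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. For $j\ge1$ put $\pi_j(s)=\int_0^s\theta(2^j\tau)d\tau$. Each $\pi_j\circ U$ vanishes for $|\xi|\le2^{-j-2}$, so it is smooth in $\xi$. Choose $\eps_j>0$ with $\sum\eps_j\le\frac12$ so that the $C^j$ norms of $\eps_j\pi_j$ on $[0,j]$ and of $\eps_j\pi_j\circ U(\zeta,\cdot)$ on $B_j$ are at most $2^{-j}$ for all $\zeta$. Then $\pi=\sum\eps_j\pi_j\in\Ki$ is smooth, and $0<\pi'\le\frac12$ on $(0,\infty)$. The function $V=\pi\circ U$ has the bounds and the regularity required in c).

By (\ref{eq:v}), $v$ has bounded variation, and
$$\pi(v(t))-\pi(v(s))\le\pi'(v(s))\int_s^tg\,d\tau+O((t-s)^2).$$
Sum over partitions of $[a,b]$ whose mesh tends to zero. Since $v$ is continuous outside a countable set, we get $\pi(v(b))-\pi(v(a))\le\int_a^b\pi'(v)g\,dt$. This gives (\ref{eq:diss}) with $\omega(r)=\omega_1(r)\min_{[\alpha(r/2),2r]}\pi'$.
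\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:causal}]
Suppose first that ii) holds. The difference quotients of $V_\sigma$ in $t$ are then locally equi-Lipschitz in $\xi$. For almost all $t$ they converge on a countable dense set of points $\xi$. For such $t$, the derivative $\partial_tV_\sigma(t,\xi)$ exists for all $\xi$ and is continuous in $\xi$. Hence the chain rule holds almost everywhere along trajectories. So i)--iii) give (\ref{eq:star}) for $\S$, and iISS follows from Lemma~\ref{lem:P}.

Conversely, let (\ref{eq:sys}) be iISS w.r.t.\ $\S$. Enlarging the gain if necessary, assume $\chi\ge\gamma$ and $\gamma/\chi\to0$. Carry out the preceding construction with the past memory. Fix $\sigma$ and write $W(t,\xi)$ for $W(z_\sigma(t),\xi)$. The competitors are now the paths for $\sigma$ that end at $\xi$ at time $t$.

Let $|\xi|\le R$ and $h>0$. The constant path with $u=0$ in (\ref{eq:dp}) gives
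$$W(t+h,\xi)\le W(t,\xi)+k(R)N(R)h.$$
For the opposite bound, take a competitor on $[a,t+h]$ with value $v\le R+1$. It stays in $B_{R'}$, where $R'=\alpha^{-1}(R+1)$. Choose $C$ with $k(R')N(R')(1+\gamma)\le\chi+C$, and put $s=\max\{a,t\}$. The value of the restriction to $[a,s]$ is at least $W(t,x(s))$; when $a>t$, this holds because $W(t,x(a))\le|x(a)|$. By (\ref{eq:curve}),
\begin{align*}
W(t,\xi)&\le W(t,x(s))+\int_s^{t+h}\!\big[k(|x|)|w|+\chi(|u|)+C\big]d\tau\\
&\le v+(C+1)h.
\end{align*}
Thus $W$ is Lipschitz in $t$, uniformly in $\xi\in B_R$ and in $\sigma$. By (\ref{eq:kernel}), so are $U$ and $\nabla U$ on compact subsets of $\R^n\setminus\{0\}$. In Step~3, take $\eps_j$ so small that $\eps_j\pi_j\circ U$ and its gradient are also $2^{-j}$-Lipschitz on $\R_{\ge0}\times B_j$. This gives i) and ii).

Finally, let $(\xi,\mu)$ range over a countable dense set with $\xi\ne0$. Almost every $t$ is a Lebesgue point of all the functions $f(\cdot,\xi,\mu,\sigma(\cdot))$. At such $t$, by C2), the solution from $(t,\xi)$ with $u\equiv\mu$ has right derivative $f(t,\xi,\mu,\sigma(t))$. Differentiating (\ref{eq:diss}) gives (\ref{eq:pde}), which extends to all $(\xi,\mu)$ by continuity.
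\end{IEEEproof}

\section{Switching Constraints and Memory}
\label{sec:comp}

Theorem~\ref{thm:conv} reduces the choice of a memory to a comparison between two sets of signals. In this section $\Gamma=\{1,\dots,p\}$, and a \emph{system} is a time-invariant system (\ref{eq:sys}), of any dimension, that satisfies Assumption~\ref{as}.

\begin{defin}
We write $\S'\preceq\S$ if, whenever $\lambda$ is a limit signal of $\S'$ on an open interval $I$ (bounded or not), there is a finite set $F\subset I$ such that $\lambda$ is a limit signal of $\S$ on each component of $I\setminus F$.
\end{defin}

\begin{defin}
Given $T,\eps>0$, call $s\ge0$ \emph{bad} for $\sigma$ if $d_\S(\sigma;[s,s+T])\ge\eps$. Let
$$D_{T,\eps}(\S',\S)=\limsup_{\ell\to\infty}\ \sup_{\substack{\sigma\in\S'\\ t_0\ge0}}\frac{\mathrm{meas}\{s\in[t_0,t_0+\ell]\text{ bad for }\sigma\}}{\ell}.$$
We write $\S'\preceq_{\rm lin}\S$ if $D_{T,\eps}(\S',\S)=0$ for all $T,\eps>0$.
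\end{defin}

\begin{teo}\label{thm:nl}
Every system that is iISS w.r.t.\ $\S$ is iISS w.r.t.\ $\S'$ (possibly with another gain) if and only if $\S'\preceq\S$. If this relation fails, some input-free system in $\R^{p+2}$, continuous everywhere and $C^\infty$ away from the origin, is iISS w.r.t.\ $\S$ and not UGS w.r.t.\ $\S'$.
\end{teo}

\begin{teo}\label{thm:lin}
Every linear system $\dot x=A_\sigma x+B_\sigma u$ that is iISS w.r.t.\ $\S$ is iISS w.r.t.\ $\S'$ if and only if $\S'\preceq_{\rm lin}\S$. If this relation fails, some input-free positive linear system is iISS w.r.t.\ $\S$ and not UGS w.r.t.\ $\S'$.
\end{teo}

The two relations differ. Let $\S$ contain only the constant signal $1$, and let $\S'$ contain only the signal that equals $2$ on the intervals $[j^2,j^2+1)$, $j\ge1$, and $1$ elsewhere. Then $\S'\preceq_{\rm lin}\S$ holds and $\S'\preceq\S$ fails.

We need three lemmas. The first extends (\ref{eq:star}) to limit signals. The other two build systems that detect departures from $\S$.

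\begin{lema}\label{lem:transfer}
Let a system have functions $V_\sigma$, $\sigma\in\S$, as in Theorem~\ref{thm:causal}, with $\gamma/\chi\to0$. Let $(x_k,u_k,\sigma_k)$ be trajectories on $[a,b]$, for any switching signals, whose energies have upper limit at most $E$. Suppose that $x_k\to x$ uniformly, $\sigma_k\to\lambda$, and $d_\S(\lambda;[a,b])=0$. Then $x$ satisfies (\ref{eq:star}).
\end{lema}

\begin{lema}\label{lem:gates}
Let $I_1,I_2,\dots$ be disjoint compact subintervals of an open interval $I$ that converge monotonically to an endpoint of $I$. Let $\F$ be a nonempty compact set of relaxed signals on $I$ with $d_\S(\lambda;I_j)>0$ for all $\lambda\in\F$ and all $j$. There is an input-free system in $\R^{p+2}$ with the following properties.
\begin{enumerate}[a)]
\item It is continuous, and $C^\infty$ away from the origin. It is $C^\infty$ everywhere if the $I_j$ converge to the right endpoint.
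\item It is iISS w.r.t.\ $\S$.
\item It is not UGS w.r.t.\ $\S'$ whenever some $\lambda\in\F$ is a limit signal of $\S'$ on an interval containing all but finitely many $I_j$.
\end{enumerate}
\end{lema}

\begin{lema}\label{lem:linear}
For every $\S$ and $T,\eps,\delta>0$, there is an input-free positive linear system that is iISS w.r.t.\ $\S$ and is not UGS w.r.t.\ any $\S'$ with $D_{T,\eps}(\S',\S)>\delta$.
\end{lema}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:nl}]
\emph{Necessity.} Let $\lambda$, on an open interval $I_0$, violate the definition of $\S'\preceq\S$. The closure of $I_0$ in $[-\infty,\infty]$ is compact. Suppose that, at each of its points, $\lambda$ were a limit signal of $\S$ on some open one-sided neighbourhood on every side lying in $I_0$. The centres and endpoints of a finite subcover would then provide the set $F$. Hence there are a point $t^*$ and a side of it such that every open neighbourhood on that side contains a compact interval with $d_\S>0$. Choose disjoint intervals $I_j$ of this kind converging monotonically to $t^*$. Apply Lemma~\ref{lem:gates} with $\F=\{\lambda\}$ and with $I$ the part of $I_0$ on that side of $t^*$.

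\emph{Sufficiency.} Let $\S'\preceq\S$, and let a system be iISS w.r.t.\ $\S$. Take $\chi$ and $V_\sigma$ from Theorem~\ref{thm:causal}, with $\gamma/\chi\to0$. For each $\eta>0$ there is $C_\eta$ with $1+\gamma\le C_\eta+\eta\chi$. So a trajectory in $B_R$ with energy at most $r$ satisfies
$$|x(t)-x(s)|\le N(R)(C_\eta|t-s|+\eta r).$$
Such trajectories are therefore equicontinuous. We verify P1)--P3) for $\S'$, translating time and passing to subsequences as needed.

P1) Suppose that it fails for $r$. Then there are trajectories on $[0,b_k]$ with energy at most $r$, $|x_k(0)|=r\le|x_k(t)|$, and $|x_k(b_k)|\to\infty$. For integers $j>r$, let $\tau_k^j$ be the first time at which $|x_k|=j$. We may assume that $\tau_k^j\to\tau^j\in[0,\infty]$ for every $j$. By equicontinuity, $\tau^j>0$, and $\tau^{j+1}>\tau^j$ whenever $\tau^j$ is finite. Put $t^*=\sup_j\tau^j$.

On compact subsets of $[0,t^*)$, we may assume that $\sigma_k\to\lambda$ and $x_k\to x$ uniformly, with $|x|\ge r$. Since $\S'\preceq\S$, the signal $\lambda$ is a limit signal of $\S$ on some $[s,t^*)$. By Lemma~\ref{lem:transfer}, $x$ is bounded and $\int_s^{t^*}\omega(|x|)\,dt<\infty$. Hence $t^*<\infty$. But then $\tau^j<t^*$ and $|x(\tau^j)|=j$ for all $j>r$, which contradicts boundedness.

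P2) If it fails, there are $\eps>0$ and trajectories on $[-b_k,0]$ with $|x_k|\le\eps=|x_k(0)|$, whose initial states and energies tend to zero. We may assume that $b_k\to b$, and $b\in(0,\infty]$ by equicontinuity. Take limits $x$ and $\lambda$ on $(-b,0]$. There are points $-b=s_0<\dots<s_l=0$ such that $\lambda$ is a limit signal of $\S$ on each $(s_j,s_{j+1})$. By Lemma~\ref{lem:transfer}, (\ref{eq:star}) holds with $E=0$ on the compact subintervals of these intervals.

We have $\liminf_{t\downarrow-b}|x(t)|=0$. For finite $b$, this follows from equicontinuity. For $b=\infty$, it follows from $|x|\le\eps$ and $\int_{-\infty}^{s_1}\omega(|x|)\,dt\le\phi_2(\eps)$. Now (\ref{eq:star}) and continuity give $x=0$ on $(s_0,s_1]$, then on $[s_1,s_2]$, and so on. This contradicts $|x(0)|=\eps$.

P3) If it fails, we obtain limits $x$ and $\lambda$ on $[0,\infty)$ with $\eps\le|x|\le R$. The signal $\lambda$ is a limit signal of $\S$ on some $[s,\infty)$. Lemma~\ref{lem:transfer} gives $\int_s^\infty\omega(|x|)\,dt\le\phi_2(R)+R$, which is impossible.
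\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lin}]
Necessity and the last assertion follow from Lemma~\ref{lem:linear}. For sufficiency, let $\Phi_\sigma$ denote the transition matrix and put $L=\max_i\|A_i\|$. By variation of constants, a linear system is iISS w.r.t.\ a set of signals exactly when $\|\Phi_\sigma(s+\ell,s)\|\to0$ as $\ell\to\infty$, uniformly in $s$ and over that set.

Choose $T$ with $\|\Phi_\sigma(s+T,s)\|\le\frac14$ for all $\sigma\in\S$ and $s\ge0$. The transition matrix over $[0,T]$ is continuous, hence uniformly continuous, on the compact space of relaxed signals. So there is $\eps>0$ such that, for any $\sigma$, we have $\|\Phi_\sigma(s+T,s)\|\le\frac12$ unless $s$ is bad for $\sigma$.

Let $\sigma\in\S'$ and $t_0\ge0$. By averaging, there is $\tau\in[0,T)$ such that only $o(l)$ of the times $t_0+\tau+jT$, $0\le j<l$, are bad. The bound is uniform in $\sigma$ and $t_0$. Therefore
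$$\|\Phi_\sigma(t_0+(l+1)T,t_0)\|\le e^{LT}2^{-l}(2e^{LT})^{o(l)},$$
which tends to zero uniformly as $l\to\infty$.
\end{IEEEproof}

Call a memory $z$ \emph{complete} for $\S$ if every system that is iISS w.r.t.\ $\S$ has a $z$-Lyapunov function. Call it \emph{linearly complete} if this holds for every linear system.

\begin{teo}\label{thm:mem}
A memory $z$ is complete for $\S$ if and only if $\S^z\preceq\S$. It is linearly complete if and only if $\S^z\preceq_{\rm lin}\S$. If the first (second) relation fails, some input-free system in $\R^{p+2}$ (some input-free linear system) is iISS w.r.t.\ $\S$ and has no $z$-storage function.
\end{teo}
\begin{IEEEproof}
Sufficiency follows from Theorems~\ref{thm:nl} and~\ref{thm:lin} with $\S'=\S^z$, together with Theorem~\ref{thm:conv}. A $z$-storage function gives (\ref{eq:star}) with $\omega=0$, and hence UGS w.r.t.\ $\S^z$. So the counterexamples in Theorems~\ref{thm:nl} and~\ref{thm:lin} have none.
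\end{IEEEproof}

In particular, iISS implies 0-OD for all systems exactly when $\S^\sharp\preceq\S$. One set for which this implication fails is given in \cite[Proposition~2]{hm}. If every mode is available at every time, it fails for every constraint that survives the passage to limit signals.

\begin{cor}
Suppose that for each $t\ge0$ and $i\in\Gamma$, some $\sigma\in\S$ has $\sigma(t)=i$.
\begin{enumerate}[a)]
\item If every switching signal is a limit signal of $\S$, then every system that is iISS w.r.t.\ $\S$ is iISS under arbitrary switching and has a smooth common Lyapunov function $V(\xi)$.
\item Otherwise, there are a linear system and a $C^\infty$ system in $\R^{p+2}$ that are iISS but not 0-OD w.r.t.\ $\S$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
a) By density, every relaxed signal is a limit signal of $\S$. So $\S'\preceq\S$ for all $\S'$, and Theorems~\ref{thm:nl} and~\ref{thm:conv} apply with a constant memory.

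b) For each $t$ and $i$, some signal in $\S$ equals $i$ on an interval starting at $t$. By Vitali's covering theorem, every switching signal is therefore an $L^1_{\rm loc}$ limit of signals in $\S^\sharp$. Take a signal $\lambda$ with $d_\S(\lambda;[0,T])>0$ and make it $2T$-periodic. Then $\lambda$ is a limit signal of $\S^\sharp$, and $D_{T,\eps}(\S^\sharp,\S)>0$ for small $\eps$. Apply Lemma~\ref{lem:linear}, and Lemma~\ref{lem:gates} with $I=(0,\infty)$ and $I_j=[2jT,2jT+T]$. The resulting systems are not UGS w.r.t.\ $\S^\sharp$, so they are not 0-OD w.r.t.\ $\S$.
\end{IEEEproof}

\section{Examples}
\label{sec:ex}

The inverter model in \cite[Section~V]{hm} satisfies Assumption~\ref{as} with $\gamma(s)=s$. It is shown there to be iISS with gain $\chi(s)=s$ under minimum and maximum dwell times, and to have no common Lyapunov function. Let $z$ record the time, the active mode and the time spent in it since the last switching, counting $0$ as a switching time. Then $\S^z=\S$. By Theorem~\ref{thm:conv}, the model has a $z$-Lyapunov function that is smooth in the state and has supply $|u|$.

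One timer is not enough for constraints imposed on a sliding window. Let $p=2$ and $0<T_0<T$, and consider two sets.
\begin{itemize}
\item $\S_K$, for an integer $K\ge1$: the signals whose switching times $0<t_1<t_2<\cdots$ satisfy $t_{j+K}-t_j\ge T$. These have at most $K$ switchings per window. The case $K=1$ is a dwell time.
\item $\S_{\rm PE}$: the persistently exciting signals, for which mode $1$ is active for a time at least $T_0$ in every interval of length $T$.
\end{itemize}

\begin{defin}
A memory \emph{has $d$ real variables} if $z_\sigma(t)$ is a function of $t$, of the sequence of modes visited by $\sigma$ on $[0,t]$, and of a vector $v_\sigma(t)\in\R^d$. For each $t$ and each sequence of modes, this vector must be a continuous function of the switching times in $(0,t]$.
\end{defin}

This covers timers that are reset at switchings and well-posed differential equations driven by $\sigma$. Time, and any automaton that reads the sequence of modes, may be used without being counted.

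\begin{teo}\label{thm:dim}
\begin{enumerate}[a)]
\item $\S_K$ has a complete memory with $K$ real variables. There is a linear system, iISS w.r.t.\ $\S_K$, that has no $z$-storage function for any memory $z$ with $K-1$ real variables.
\item For each $d$ there is a linear system, iISS w.r.t.\ $\S_{\rm PE}$, that has no $z$-storage function for any memory $z$ with $d$ real variables.
\item There is an input-free $C^\infty$ system in $\R^4$, iISS w.r.t.\ $\S_{\rm PE}$, that has no $z$-storage function for any memory $z$ with finitely many real variables.
\end{enumerate}
\end{teo}
\begin{IEEEproof}
For $\S_K$, record the active mode and the ages of the last $K$ switchings. Ages are truncated at $T$, and a missing switching has age $T$. The evolution of this memory is determined by its present value and the subsequent signal. A switching is allowed exactly when the left limit of the oldest age is $T$. Hence every splice lies in $\S_K$, and the memory is complete by Theorem~\ref{thm:conv}. For the negative statements, let $\S$ be $\S_K$ or $\S_{\rm PE}$.

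\emph{Step 1: patterns.} For a unit vector $\theta\in\R^M$, define a \emph{pattern} $P_\theta$ of switching times in $(0,T)$. With $c_l=(l-\frac12)T/M$, $l=1,\dots,M$, these times are
\begin{align*}
&c_l+\frac{\theta_lT}{4M} &&\text{for $\S_K$, where $M=K$},\\
&c_l+\frac{\theta_lT_0}{4M}\pm\frac{T-T_0}{2M} &&\text{for $\S_{\rm PE}$, where $M\ge1$ is arbitrary}.
\end{align*}
The \emph{block} $[\theta,\theta']$ is a piece of signal of length $3T$ that starts in mode $1$. It follows $P_\theta$ in its first third and $P_{\theta'}$ in the second, and does not switch in the last. It ends in mode $1$.

Consider a signal made of an initial stretch in mode $1$, finitely many blocks of the form $[\theta,\theta]$, one further pattern, and no later switchings. Such a signal belongs to $\S$. Indeed, each block repeats its pattern with period $T$, and the switchings of different blocks are more than $T$ apart.

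In contrast, $d_\S([\theta,-\theta];[0,2T])>0$ if some $\theta_l>0$. For $\S_K$, the $l$-th times of the two patterns delimit $K+1$ switchings in a time shorter than $T$. Any sufficiently close signal switches near each of them. For $\S_{\rm PE}$, the time spent in mode $2$ during $[c_l,c_l+T]$ is
$$T-T_0+2\min\Big\{\frac{\theta_lT_0}{4M},\frac{T-T_0}{2M}\Big\}>T-T_0.$$
Let $\Theta_M$ be the compact set of unit vectors with $\max_l\theta_l\ge M^{-1/2}$. It contains at least one point of every antipodal pair. By compactness, $d_\S([\theta,-\theta];[0,2T])\ge\eps_M>0$ on $\Theta_M$.

\emph{Step 2: splicing.} Let $z$ have $d$ real variables, and let $M_0,M_1,\dots$ be pattern dimensions with $M_j>d$ for $j\ge j_0$. We construct histories $h_j$ on $[0,3jT)$ for $j\ge j_0$, starting with $h_{j_0}\equiv1$.

Given $h_j$, let $\sigma_{j,\theta}\in\S$ consist of $h_j$, then $P_\theta$ with $\theta\in\R^{M_j}$, and no further switchings. Put $s_j=(3j+1)T$. The sequence of modes up to $s_j$ does not depend on $\theta$, and $\theta\mapsto v_{\sigma_{j,\theta}}(s_j)$ is continuous. By the Borsuk--Ulam theorem, a continuous map from the unit sphere of $\R^{M_j}$ to $\R^d$, $d<M_j$, identifies two antipodal points. So the memories at $s_j$ agree for some pair $\pm\theta_j$, and we may take $\theta_j\in\Theta_{M_j}$. Let $h_{j+1}$ be $h_j$ followed by $[-\theta_j,-\theta_j]$.

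Write $\sigma_j=\sigma_{j,\theta_j}$. The signal $\sigma_{j+1}$ agrees with $\sigma_{j,-\theta_j}$ on $[0,s_j]$, so $z_{\sigma_j}(s_j)=z_{\sigma_{j+1}}(s_j)$. We may therefore pass from $\sigma_j$ to $\sigma_{j+1}$ at each $s_j$. It follows that the signal with blocks $[\theta_j,-\theta_j]$, $j\ge j_0$, agrees with a member of $\S^z$ on every compact subinterval of $[3j_0T,\infty)$.

\emph{Step 3: conclusion.} For a) and b), take $j_0=0$ and constant $M_j=M$, equal to $K$ and to $d+1$ respectively. The Lipschitz bound of Section~\ref{sec:lim} gives
$$D_{2T,\eps_M/2}(\S^z,\S)\ge\frac{\eps_M}{12T}.$$
This bound does not depend on $z$. So Lemma~\ref{lem:linear} provides one linear system that is iISS w.r.t.\ $\S$ and is not UGS w.r.t.\ any of these sets $\S^z$.

For c), take $M_j=j+1$, $I=(0,\infty)$ and $I_j=[3jT,3jT+2T]$, $j\ge1$. Let $\F$ consist of all signals with blocks $[\theta_j,-\theta_j]$, $\theta_j\in\Theta_{j+1}$, $j\ge0$. It is compact, being a continuous image of $\prod_j\Theta_{j+1}$. Take the system given by Lemma~\ref{lem:gates}. If $z$ has $d$ real variables, Step~2 with $j_0=d$ shows that it is not UGS w.r.t.\ $\S^z$.

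In each case, failure of UGS w.r.t.\ $\S^z$ excludes a $z$-storage function.
\end{IEEEproof}

\section{Conclusions}
\label{sec:concl}

Under Assumption~\ref{as}, uniform iISS has a causal Lyapunov characterization for every set of switching signals. For finitely many time-invariant modes, whether a smaller memory suffices for all systems is decided by a condition on the signals alone. Sliding-window constraints can require any number of continuous causal variables, or infinitely many. Two questions are left open. One case of Theorem~\ref{thm:nl} uses vector fields that need not be Lipschitz at the origin, so the exact comparison relation for everywhere Lipschitz systems may be weaker than $\preceq$. Also, we have not determined the smallest dimension of the linear counterexamples.

\appendix
\subsection{Proof of Lemma~\ref{lem:P}}

By P1) and P2), there is $\hat\alpha\in\Ki$ with $|x(b)|\le\hat\alpha(|x(a)|)+\hat\alpha(E)$ for every trajectory. Let $\beta_0(r,t)$ be the supremum of $\max\{0,|x(b)|-2\hat\alpha(E)\}$ over the trajectories with $|x(a)|\le r$ and $b-a\ge t$. It is nondecreasing in $r$, nonincreasing in $t$, and at most $\hat\alpha(r)$.

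Only trajectories with $E\le r$ contribute to $\beta_0(r,t)$, and these stay in $B_{2\hat\alpha(r)}$. Given $\eps>0$, by P3) they all meet $B_\eps$ if $t$ is large. Restarting at such a time gives $\beta_0(r,t)\le\hat\alpha(\eps)$. Thus $\beta_0(r,t)\to0$ as $t\to\infty$. A function with these properties has a majorant $\beta\in\KL$, and (\ref{eq:iiss}) holds with $\rho=2\hat\alpha$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:robust}}

Let $\beta$ and $\rho$ be as in (\ref{eq:iiss}), so that $\beta(r,0)\ge r$. For a path, write $E=\int\chi(|u|)\,dt$ and $D=|x(a)|+J$.

\emph{Claim.} Let $0<r<R$ and $0<e\le1$, with $\rho(e)<r$. There are $T,\kappa>0$ such that every path with $r\le|x|\le R$, $E\le e$ and $\int|w|\,dt\le\kappa$ has these properties:
\begin{enumerate}[(A)]
\item $b-a<T$;
\item if $\beta(r,0)+\rho(e)<R$ and $|x(a)|=r$, then $|x(b)|<R$.
\end{enumerate}
Choose $T$ and $\eta\in(0,r/2)$ with $\beta(R,T)+\rho(e)+\eta<r$. In case (B), also require $\beta(r,0)+\rho(e)+\eta<R$. Let $y$ solve (\ref{eq:sys}) with the same $u$ and $\sigma$, and with $y(a)=x(a)$. While $|x-y|\le\eta$, both curves lie in $X=\{r/2\le|\xi|\le2R\}$. As $\gamma\le\chi$, Gronwall's inequality gives $|x-y|\le\kappa\exp(L_X(T+1))$ up to time $\min\{b,a+T\}$. For small $\kappa$ this is less than $\eta$, so the bound persists on that whole interval. Estimate (\ref{eq:iiss}) for $y$ now proves the claim.

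\emph{Large states.} Put $r_0=\rho(1)+1$ and $r_{j+1}=\beta(r_j,0)+\rho(1)+1$, so that $r_j\ge j+1$. Let $\kappa_j$ be given by the claim for $(r,R,e)=(r_j,r_{j+1},1)$. Choose a continuous nondecreasing $k\ge1$ with $k\ge1/\kappa_j$ on $[r_j,r_{j+1}]$. By (B), each outward crossing of the shell $r_j\le|\xi|\le r_{j+1}$ costs more than $1$.

Let $\nu(r)$ be the number of $j\ge0$ with $r_{j+1}\le r$. Among the indices counted by $\nu(\max|x|)$, at most $|x(a)|$ have $r_j<|x(a)|$. The others correspond to crossings on nonoverlapping time intervals. Hence
\begin{align}\label{eq:large}
\nu(\max|x|)\le D.
\end{align}

\emph{Bounded shells.} Fix $j\ge1$. Choose $r>0$ and $e\in(0,1]$ with $\beta(r,0)<2^{-j-1}$ and $\rho(e)<r$. By (\ref{eq:large}), the paths with $|x(a)|\le2^j$ and $J\le1$ stay in some $B_R$. Apply (B) to the radii $r,2^{-j}$, and (A) to the radii $r,R$. Since $k\ge1$, we obtain $T_j>0$ and $0<\delta_j\le\min\{r,e\}$ such that every path with $J\le\delta_j$ satisfies
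\begin{align}
|x(a)|\le r\ &\Longrightarrow\ |x(t)|<2^{-j}\text{ for all }t\in[a,b],\label{eq:i}\\
|x(a)|\le2^j\ &\Longrightarrow\ |x(t)|<2^{-j}\text{ for all }t\in[a+T_j,b].\label{eq:ii}
\end{align}
For an arbitrary path, (\ref{eq:i}) shows that $\max|x|\ge2^{-j}$ implies $D>\delta_j$.

Let $s_1$ be the first time at which $2^{-j}\le|x|\le2^j$. Let $s_{l+1}$ be the first such time not before $s_l+T_j$, if there is one. By (\ref{eq:i}), $|x(a)|$ plus the cost on $[a,s_1]$ exceeds $\delta_j$. By (\ref{eq:ii}), so does the cost on each $[s_l,s_{l+1}]$. There are thus at most $D/\delta_j$ times $s_l$, and the path spends a time at most $T_jD/\delta_j$ in this shell.

Choose $c_j>0$ with $\sum_jc_j(1+T_j)/\delta_j\le\frac14$. Take $\alpha\in\Ki$ and a continuous positive definite $\omega_0$ such that
$$\alpha\le\tfrac14\nu+\sum_jc_j\mathbf 1_{[2^{-j},\infty)},\qquad \omega_0\le\sum_jc_j\mathbf 1_{[2^{-j},2^j]}.$$
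Adding the bounds above gives (\ref{eq:robust}).\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:transfer}}

Choose translates $\tilde\sigma_k$ of signals in $\S$ that converge to $\lambda$ on $[a,b]$. Let $V_k$ be the corresponding translates of the functions $V_\sigma$. Define
$$H_i(\xi,q)=\sup_\mu\{q\cdot f(\xi,\mu,i)-\chi(|\mu|)\}.$$
Since $\gamma/\chi\to0$, the supremum can be restricted to a compact set, locally uniformly in $(\xi,q)$. So $H_i$ is finite and continuous. By (\ref{eq:pde}), $\partial_tV_k+H_{\tilde\sigma_k(t)}(\xi,\nabla V_k)\le-\omega(|\xi|)$. Put $g_{k,i}(t)=H_i(x_k(t),\nabla V_k(t,x_k(t)))$. Almost everywhere,
\begin{multline*}
\frac{d}{dt}V_k(t,x_k(t))\le\chi(|u_k|)-\omega(|x_k|)\\
+\sum_{i=1}^p\big(\mathbf 1_{\{\sigma_k=i\}}-\mathbf 1_{\{\tilde\sigma_k=i\}}\big)g_{k,i}.
\end{multline*}
The $g_{k,i}$ are uniformly bounded and equicontinuous, by item ii) of Theorem~\ref{thm:causal}. Their coefficients tend to zero weak-$*$, because $\sigma_k$ and $\tilde\sigma_k$ have the same limit. Hence the integral of the sum tends to zero. Integrate, use the bounds $\phi_1,\phi_2$, and let $k\to\infty$.\hfill$\blacksquare$

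\subsection{Proof of Lemma~\ref{lem:gates}}

The state will have four components. A clock $s$ serves as the radial coordinate, and a constant $q$ selects a signal in $\F$. A vector $y$ integrates the deviation from that signal. A nonincreasing scalar $v$ stops the outward motion once a deviation has been detected.

\emph{Step 1: reference curves.} The compact metrizable set $\F$ is the image of the Cantor set $C\subset[0,1]$ under a continuous map $q\mapsto\lambda_q$. Fix $s_0\in I$ and put $\Lambda(s,q)=\int_{s_0}^s\lambda_q$. Let $d_j=\min_{\lambda\in\F}d_\S(\lambda;I_j)>0$. Choose a continuous $\eps:I\to(0,\frac12]$ with $\eps<d_j/5$ on $I_j$. By extension and smooth approximation, there is a smooth $\tilde\Lambda:I\times\R\to\R^{p-1}$ with $|\tilde\Lambda-\Lambda|<\eps(s)$ on $I\times C$.

Let $Q_j$ be the set of $q\in\R$ for which some $q'\in C$ satisfies $\max_{I_j}|\tilde\Lambda(\cdot,q)-\Lambda(\cdot,q')|<d_j/5$. It is open and contains $C$. Write $\eta=(y,v,q)\in\R^{p-1}\times\R\times\R$, and define
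\begin{align*}
G&=\{(s,\eta):s\in I,\ |y|\le\eps(s),\ |v|\le\tfrac12,\ q\in C\},\\
O_j&=\{\eta:|\eta|<2,\ |y|<d_j/5,\ q\in Q_j\},\\
\Pi_j&=I_j\times(B_3\setminus O_j).
\end{align*}
The set $G$ is closed in $I\times\R^{p+1}$. Each $\Pi_j$ is compact and disjoint from $G$.

\emph{Step 2: the vector fields.} Choose the following smooth functions.
\begin{itemize}
\item $\kappa(s,\eta)=\kappa_1(s)\kappa_2(\eta)$, with both factors in $[0,1]$. Here $\kappa_1=1$ on the convex hull of $\bigcup_jI_j$, and $\kappa_1=0$ near the endpoint of $I$ that the $I_j$ do not approach. Also, $\kappa_2=1$ on $B_2$ and $\kappa_2=0$ outside $B_3$.
\item $g_0(s)>0$, with $\int_Ig_0\le\frac12$.
\item $g_j(s,\eta)\ge0$, $j\ge1$, equal to $1$ on $\Pi_j$ and to $0$ on $G$. Their supports are compact, lie in $\{|\eta|<4\}$, and project into disjoint intervals around the $I_j$.
\item An increasing diffeomorphism $h:I\to(0,\infty)$. Put $c=h/h'$.
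\end{itemize}
With constants $M_j>0$ to be fixed, consider
\begin{align}\label{eq:gate}
\begin{aligned}
\dot s&=\kappa-(1-\kappa)c(s), & \dot y&=\kappa\,\big(\sigma-\partial_s\tilde\Lambda(s,q)\big),\\
\dot v&=-g_0\kappa-\textstyle\sum_{j\ge1}M_jg_j, & \dot q&=0.
\end{aligned}
\end{align}
Transfer these equations to $\R^{p+2}$ by $\xi=h(s)\Omega(\eta)$, where $\Omega$ is the inverse stereographic projection into the unit sphere. For $|\eta|\ge4$ they read $\dot\xi=-\xi$, so they extend smoothly to $\R^{p+2}\setminus\{0\}$.

If the $I_j$ converge to the right endpoint, the equations also read $\dot\xi=-\xi$ near the origin. Otherwise, keep (\ref{eq:gate}) and, once the $M_j$ are fixed, use $\xi=\tilde h(s)\Omega(\eta)$ with another increasing diffeomorphism $\tilde h:I\to(0,\infty)$. Then $|\dot\xi|\le A(s)(\tilde h(s)+\tilde h'(s))$ for a continuous $A$ that does not depend on $\tilde h$. Choose $\tilde h$ so that this bound tends to zero at the left endpoint. In both cases, setting the vector fields to zero at the origin gives a) and Assumption~\ref{as}.

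Since $v$ is nonincreasing and $|v|\le3$ on $B_3$, every solution of (\ref{eq:gate}) satisfies
\begin{align}\label{eq:budget}
\int_{\{t\,:\,\eta(t)\in B_3\}}|\dot v|\,dt\le6.
\end{align}

\emph{Step 3: signals in $\S$ cannot cross $I_j$ outwards.} Write $I_j=[a_j,b_j]$. Consider a solution for $\sigma\in\S$ on $[t_1,t_2]$ with $s(t_1)=a_j$, $s(t_2)=b_j$ and $s(t)\in I_j$ throughout. At both ends $\dot s\ge0$, so $\kappa>0$ and $\eta\in B_3$ there. Outside $B_3$, the point $\eta$ moves monotonically along a line. Since $B_3$ is convex, $\eta$ cannot leave it and return. Thus $\eta\in B_3$ on $[t_1,t_2]$.

Let $\vartheta$ be the time spent in $\Pi_j$. At all other times, $\eta\in O_j$ and $\kappa=1$. On $I_j\times B_3$, the speeds $\dot s$ and $\dot y$ have bounds independent of the constants $M_l$. The $O(\vartheta)$ terms below therefore depend only on $j$. We have
$$s(t_1+\tau)=a_j+\tau+O(\vartheta),\quad 0\le(t_2-t_1)-(b_j-a_j)\le O(\vartheta).$$
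Suppose that $\vartheta<b_j-a_j$. Then $\eta$ visits $O_j$, so $q\in Q_j$ and $|y|\le d_j/5+O(\vartheta)$ on $[t_1,t_2]$. For $0\le\tau\le b_j-a_j$,
\begin{multline*}
y(t_1+\tau)-y(t_1)=\int_{t_1}^{t_1+\tau}\sigma\,dt\\
-\big[\tilde\Lambda(a_j+\tau,q)-\tilde\Lambda(a_j,q)\big]+O(\vartheta).
\end{multline*}
With $q'$ from the definition of $Q_j$, this gives
$$d_j\le d_\S(\lambda_{q'};I_j)\le\tfrac45d_j+O(\vartheta).$$
In every case, then, $\vartheta\ge\vartheta_j$ for some $\vartheta_j>0$ independent of the $M_l$. Set $M_j=7/\vartheta_j$. By (\ref{eq:budget}), no such crossing exists.

\emph{Step 4: proof of b).} The shells $\{s\in I_j\}$ accumulate at one end of $I$, and $\dot s<0$ near the other. So there are arbitrarily small and arbitrarily large shells that no trajectory for $\S$ crosses outwards. This gives P1) and P2). While $s$ stays in a compact subset of $I$, (\ref{eq:budget}) bounds $\int\kappa\,dt$. Since
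$$\frac{d}{dt}\log h(s)=-1+\kappa\Big(1+\frac1{c(s)}\Big),$$
the duration of such a stay is uniformly bounded. This is P3), and Lemma~\ref{lem:P} applies.

\emph{Step 5: proof of c).} Let $\lambda_q$, $q\in C$, be a limit signal of $\S'$ on the convex hull $I'$ of $\bigcup_{j\ge j_0}I_j$. Fix $[a,b]\subset I'$. Let $\sigma$ be a translate of a signal in $\S'$ that is close to $\lambda_q$ on $[a,b]$, and put
$$s=t,\qquad y=\Lambda(a,q)+\int_a^t\sigma-\tilde\Lambda(t,q),\qquad v=-\int_a^tg_0.$$
If $\sigma$ is close enough, this curve stays in $G$, and so it solves (\ref{eq:gate}). Hence $\S'$ has a trajectory from the sphere $\{s=a\}$ to the sphere $\{s=b\}$. Let $b$ tend to the right endpoint of $I$, or $a$ to the left one, according to where the $I_j$ converge. Either way, UGS w.r.t.\ $\S'$ fails.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:linear}}

\emph{The system.} Fix $G>0$ with $(1+G\delta T/4)^{\delta/6}>e^T$. Let $K$ be a large integer and put $\nu=K/T$. For a word $w\in\Gamma^K$, let $\sigma_w$ be the signal on $[0,T]$ that plays each letter for a time $T/K$. Call $w$ \emph{accepted} if $d_\S(\sigma_w;[0,T])\ge\eps/2$.

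The state has a coordinate $x_*$, and a coordinate $x_w$ for each word of length less than $K$, including the empty word. In mode $i$,
\begin{align*}
\dot x_*&=-x_*+G\nu\sum_{w\in\Gamma^{K-1}:\ wi\text{ accepted}}x_w,\\
\dot x_\emptyset&=x_*-\nu x_\emptyset,\\
\dot x_{wj}&=\nu\,\mathbf 1_{\{j=i\}}\,x_w-\nu x_{wj}.
\end{align*}
This linear system is positive. The equations for the $x_w$ are the forward equations of the following process. Mass enters at rate $x_*(s)$ at time $s$. It then reads $\sigma$ at the next $K$ points of a Poisson process of rate $\nu$, and leaves. If the word read is accepted, $G$ times that mass is added to $x_*$.

\emph{Acceptance probabilities.} Let $n_i(\tau)$ count the Poisson points in $[s,s+\tau]$ at which $\sigma=i$. The difference between $n_i(\tau)/\nu$ and the time spent in mode $i$ is a martingale with variance at most $\tau/\nu$. By Doob's inequality, these differences are all at most $K^{-1/4}$ on $[0,2T]$ with probability $1-O(K^{-1/2})$, uniformly in $\sigma$ and $s$.

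On that event, the $l$-th reading, $l\le K$, occurs at time $s+lT/K+O(K^{-1/4})$. The primitives of $\sigma_w$ and of $\sigma(s+\cdot)$ then differ by $O(K^{-1/4})$ on $[0,T]$. We can therefore fix $K$ so that:
\begin{enumerate}[i)]
\item if $\sigma\in\S$, mass entering at any time is accepted with probability at most $1/(2G)$;
\item if $s$ is bad for $\sigma$, mass entering at $s$ is accepted by time $s+2T$ with probability at least $\frac12$.
\end{enumerate}

\emph{Stability for $\S$.} Let $\sigma\in\S$, and let $x(t_0)\ge0$ with $\|x(t_0)\|_1=1$. Put $X=\int_{t_0}^tx_*\,d\tau$. By i), the mass accepted during $[t_0,t]$ is at most $1+X/(2G)$. Integrating the first equation gives $X\le1+G+X/2$, so $X\le2(1+G)$. Mass stays in the coordinates $x_w$ for a mean time at most $T$. Hence
$$\int_{t_0}^\infty\|x\|_1\,dt\le C,$$
with $C$ independent of $\sigma$, $t_0$ and $x(t_0)$. As the matrices are bounded, this gives $\|x(t)\|_1\le C'\|x(s)\|_1$ for $t\ge s\ge t_0$, with a uniform $C'$. Integration in $s$ yields $(t-t_0)\|x(t)\|_1\le CC'$. By linearity the transition matrices tend to zero uniformly, so the system is iISS w.r.t.\ $\S$.

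\emph{Instability for $\S'$.} Let $D_{T,\eps}(\S',\S)>\delta$. For arbitrarily large $l$, there are $\sigma\in\S'$ and $t_0$ such that the bad times in $[t_0,t_0+lT]$ have measure at least $\delta lT$. Start at $t_0$ with $x_*=1$ and all other coordinates zero. The function $g(t)=e^{t-t_0}x_*(t)$ is nondecreasing. If the bad times in $[t,t+T]$ have measure at least $\delta T/2$, then ii) gives
$$g(t+3T)\ge(1+G\delta T/4)\,g(t).$$
At least $\delta l/2$ of the times $t=t_0+jT$, $0\le j<l$, have this property. At least $\delta l/6$ of them have the same residue $j$ modulo $3$. Therefore
$$x_*(t_0+(l+2)T)\ge e^{-(l+2)T}(1+G\delta T/4)^{\delta l/6}.$$
By the choice of $G$, the right side is unbounded in $l$. So the system is not UGS w.r.t.\ $\S'$.\hfill$\blacksquare$

\end{document}
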